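# Unbiased Classification Distances and When They Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification measure is easier to work with if it is a metric, and fairer if all random guesses get the same expected score (*constant baseline*). Can one measure do both? Gösgens, Zhiyanov, Tikhonov and Prokhorenkova proved that a monotone binary measure cannot. We sharpen this impossibility theorem in three ways. First, for analytic measures, which include nearly all common ones, monotonicity is unnecessary: distance and constant baseline conflict on their own, even if all classes are large. Second, we find the exact size of the conflict. On datasets with at least $n$ elements, the infimum of the relative bias of strongly monotone binary distances is $1/(n^2+n+1)$. A new measure has bias $1/n^2$, while the previously recommended Correlation Distance has bias $\Omega(1/n)$. Finally, for every number of classes and every lower bound on the class sizes, we decide whether a monotone distance with a constant baseline exists.

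## 1 Introduction

Classifiers are compared by means of *performance measures*, and the outcome depends on the measure chosen. To guide this choice, Gösgens, Zhiyanov, Tikhonov and Prokhorenkova [3] formalized a list of desirable properties. Their main theorem says that three of them, *monotonicity*, *distance* and *constant baseline*, are incompatible for binary measures. When a metric is needed, they recommend Correlation Distance, whose baseline is approximately constant. We know of no later strengthening of this theorem for classification. Other earlier work is discussed in Appendix A.

The proof in [3] uses a true labeling with exactly one positive element. It therefore says nothing about datasets whose classes are all large, or about multiclass problems in which every class occurs. It also does not say how biased a distance has to be. We address all three questions.

We first consider *analytic* binary measures, a class containing every measure tabulated in [3] except Confusion Entropy. For these, we remove both monotonicity and small classes from the impossibility theorem. The key step is that a constant baseline forces the measure to be linear in the number of true positives. This implication was suggested in [3] but left unproved. For measures that are linear in the confusion matrix, the impossibility extends to any number of classes.

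Then, we turn to arbitrary measures. We determine the optimal bias of a strongly monotone binary distance and introduce the *Error-Rate Distance*, which is asymptotically optimal. Its baseline is exactly constant unless the two labelings have the same class sizes and one class is a singleton. Together with a multiclass construction, this gives the exact range in which the theorem of [3] holds. It also shows that analyticity cannot be omitted from our first result.

We also settle a question from [3] about converting the Generalized Means measures into distances.

## 2 Measures for classification

We follow the notation of [3]. A *labeling* assigns each of $n$ elements to one of the classes $0,\dots,m-1$. It is *unary* if it uses only one class. For a true labeling $A$ and a predicted labeling $B$, the entry $c_{ij}$ of the confusion matrix counts the elements labeled $i$ by $A$ and $j$ by $B$. The class sizes are $a_i=\sum_jc_{ij}$ and $b_j=\sum_ic_{ij}$. A *measure* $M(A,B)$ is a function of the confusion matrix.

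In the binary case, we write the matrix as $(c_{11},c_{10},c_{01},c_{00})=(s,x,y,t)$ and identify a labeling with its set of positives. Put $p_A=a_1/n$, $p_B=b_1/n$, $p_{AB}=c_{11}/n$, $V_A=p_A(1-p_A)$ and $V_B=p_B(1-p_B)$. The *Generalized Means* measures of [3] are
$$
\mathrm{GM}_r=\frac{p_{AB}-p_Ap_B}{\left(\tfrac12V_A^r+\tfrac12V_B^r\right)^{1/r}} .
$$
The limit $\mathrm{GM}_0$ is the *Matthews Correlation Coefficient* (CC). *Symmetric Balanced Accuracy* is $\mathrm{SBA}=\frac12(1+\mathrm{GM}_{-1})$, and *Correlation Distance* is $\mathrm{CD}=\frac1\pi\arccos\mathrm{CC}$.

Our new measure is built from the sum of the four error rates of two non-unary labelings,
$$
R=\frac{x}{x+s}+\frac{y}{y+s}+\frac{x}{x+t}+\frac{y}{y+t}=4(1-\mathrm{SBA}).
$$

**Definition 1.** For distinct non-unary binary labelings, the *Error-Rate Distance* is $\mathrm{ED}=1+R+\gamma$. The correction $\gamma$ is given in Table 1, where $\delta_n=\frac3n-\frac2{n-1}$. It is invariant under each of the exchanges $x\leftrightarrow y$ and $s\leftrightarrow t$, and is zero on all remaining matrices. Further, $\mathrm{ED}=0$ for equal labelings, $\mathrm{ED}=3$ if exactly one labeling is unary, and $\mathrm{ED}=5$ for the two different unary labelings.

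*Table 1: The correction $\gamma$*

| Family | Matrix | Range | $\gamma$ |
|---|---|---|---|
| swap | $(s,1,1,t)$ | $s,t\ge1$ | $\frac1{(s+1)(t+1)}$ |
| I | $(0,1,1,n-2)$ | $n\ge3$ | $\delta_n$ |
| II | $(1,0,1,n-2)$ | $n\ge3$ | $\delta_n/2$ |
| III | $(0,1,2,n-3)$ | $n\ge3$ | $-\delta_n/(n-2)$ |

In particular, $\mathrm{ED}=5-4\,\mathrm{SBA}$ for non-unary labelings that differ on at least four elements.

## 3 Properties of the measures

Sections 3.1 and 3.2 and Definition 2 recall properties from [3]. Larger values of $M$ mean better agreement. For CD and ED, the properties refer to their negatives. Table 2 compares the measures.

*Table 2: Agreement, symmetry, distance and monotonicity properties of binary measures, and their bias. The check marks in the first two rows are from [3].*

| Measure | Max | Min | CSym | Sym | Dist | Mon | SMon | $\mathrm{bias}_n$ |
|---|---|---|---|---|---|---|---|---|
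| $\mathrm{GM}_r$ | ✓ | ✓ | ✓ | ✓ | ✗ | ✓ | ✓ | $0$ |
| CD | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | $\Omega(1/n)$ |
| ED | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | $1/n^2$ |

### 3.1 Agreement, symmetry and distance

*Maximal agreement* means that $M\le c_{\max}$ for a constant $c_{\max}$, with equality exactly on diagonal matrices. *Minimal agreement* means that $M\ge c_{\min}$, with equality exactly on matrices with zero diagonal. *Symmetry* is invariance under exchanging $A$ and $B$. *Class-symmetry* is invariance under renaming the classes in both labelings. We call $M$ a *distance* if $d=c_{\max}-M$ is a metric on the labelings of $n$ elements, for each $n$.

### 3.2 Monotonicity

Start from the matrix of two non-unary labelings. A measure is *monotone* if it strictly increases whenever one unit moves from an off-diagonal entry $c_{ij}$ to $c_{ii}$ or $c_{jj}$.

It is *strongly monotone* if it strictly increases whenever a diagonal entry is increased or an off-diagonal entry is decreased. Here, a change is exempt if both matrices are diagonal or both have zero diagonal. Strong monotonicity implies monotonicity: first add the diagonal unit, then remove the off-diagonal one.

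### 3.3 Constant baseline and bias

**Definition 2.** A measure has a *constant baseline* if there is a constant $c_{\rm base}$ such that $\mathbb E\,M(A,B)=c_{\rm base}$ whenever $A$ is fixed and $B$ is uniform among the labelings with given non-unary class sizes.

For a binary measure with maximal agreement, let $\mu_n(a,b)$ be the corresponding expectation of $d=c_{\max}-M$ when $a_1=a$ and $b_1=b$.

**Definition 3.** The *bias* on datasets with at least $n$ elements is
$$
\mathrm{bias}_n(M)=1-\frac{\inf\mu_N(a,b)}{\sup\mu_N(a,b)},
$$
where both extrema range over $N\ge n$ and $0<a,b<N$. The ratio is read as zero if the supremum is infinite.

The bias is unchanged by shifting or rescaling $M$, and it vanishes for measures with a constant baseline.

### 3.4 Analyticity

A measure is *scale-invariant* if it depends only on the normalized matrix $P=(c_{ij}/n)$. In the binary case, we then regard it as a function $M(p_{AB},p_A,p_B)$ on the region
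$$
0<p_A,p_B<1,\qquad \max\{0,p_A+p_B-1\}\le p_{AB}\le\min\{p_A,p_B\}.
$$

**Definition 4.** A scale-invariant binary measure is *analytic* if:

1. it is bounded and continuous on this region, and real-analytic in its interior;
2. for all positive integers $a,b$, the function $(z,\varepsilon)\mapsto M(z\varepsilon,a\varepsilon,b\varepsilon)$ agrees, for small $z\ge0$ and $\varepsilon>0$, with a power series converging near $(0,0)$.

The second condition concerns the limit in which positives are rare. It is checked by substitution. For example, accuracy, $F_1$, Jaccard and Cohen's kappa become
$$
1-(a+b-2z)\varepsilon,\qquad \frac{2z}{a+b},\qquad \frac{z}{a+b-z},\qquad \frac{2(z-ab\varepsilon)}{a+b-2ab\varepsilon}.
$$
Balanced Accuracy becomes $\frac12+\frac{z-ab\varepsilon}{2a(1-a\varepsilon)}$, and $\mathrm{GM}_r$ becomes $z-ab\varepsilon$ divided by a power mean of $a(1-a\varepsilon)$ and $b(1-b\varepsilon)$. All these measures are analytic, and so are CC, SBA and CD. Thus, the class contains distances as well as measures with a constant baseline.

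## 4 Impossibility theorems for classification

Theorem 1 of [3] states that no binary measure has all three of monotonicity, distance and constant baseline. For analytic measures, the last two already conflict, even in a much weakened form.

**Theorem 1.** *No analytic binary measure is a distance with a constant baseline. Moreover, let $k$ be any positive integer and $I\subset(0,1)$ any nonempty open interval. The conclusion still holds if the constant baseline is required only when all class sizes are at least $k$, and the distance property only for labelings whose fraction of positives lies in $I$.*

The proof has two parts. The first describes the analytic measures with a constant baseline.

**Statement 1.** *Let $M$ be analytic, with baseline $c_{\rm base}$ whenever all class sizes are at least $k$. Then there is a real-analytic function $\sigma$ on $(0,1)^2$ such that*
$$
M=c_{\rm base}+\sigma(p_A,p_B)\,(p_{AB}-p_Ap_B).
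$$

*Proof.* We may assume $c_{\rm base}=0$. Fix positive integers $a,b$ and put $f(z,\varepsilon)=M(z\varepsilon,a\varepsilon,b\varepsilon)$, extended by its power series to $|z|,|\varepsilon|<\eta$. Subtract a linear function of $z$:
$$
g(z,\varepsilon)=f(z,\varepsilon)-\partial_zf(0,\varepsilon)\,(z-ab\varepsilon).
$$
Then $g$ is bounded for $0\le z\le\min\{a,b\}$ and small $\varepsilon>0$. Near the origin, $g=\sum_{i\ge0}\varepsilon^ig_i(z)$, where each $g_i$ is analytic and $g_i'(0)=0$.

Take $\ell\ge k$, a large $n$, and class sizes $a_1=\ell a$, $b_1=\ell b$. Let $\varepsilon=\ell/n$ and let $H$ be the random number of true positives. Since $\mathbb E[H/\ell]=ab\varepsilon$, the constant baseline gives
$$
\mathbb E\,g(H/\ell,\varepsilon)=0. \tag{1}
$$
For fixed $\ell$ and $n\to\infty$, the hypergeometric variable $H$ satisfies
$$
\mathbb P(H\ge j)=O(\varepsilon^j),\qquad \mathbb P(H=1)=\ell ab\,\varepsilon+O(\varepsilon^2).
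$$

Suppose that some $g_i$ is not identically zero, and take the least such $i$. Fix $\ell\ge k$ with $(i+1)/\ell<\eta$. The values $H\ge i+2$ contribute $O(\varepsilon^{i+2})$ to (1), because $g$ is bounded. So do the values $2\le H\le i+1$, which have probability $O(\varepsilon^2)$ and give $g=O(\varepsilon^i)$. Therefore,
$$
\varepsilon^ig_i(0)+\varepsilon^{i+1}\Big(g_{i+1}(0)+\ell ab\,\big(g_i(1/\ell)-g_i(0)\big)\Big)=O(\varepsilon^{i+2}).
$$
Both coefficients must vanish. Hence $g_i(z)=-g_{i+1}(0)\,z/(ab)$ at $z=1/\ell$ for all large $\ell$, and so for all small $z$ by the identity theorem. As $g_i'(0)=0$, we get $g_i\equiv0$, a contradiction.

Thus, $\partial_z^2f=0$ and $f(ab\varepsilon,\varepsilon)=0$ near the origin. The function $f$ is analytic on the connected open set
$$
0<z<\min\{a,b\},\qquad 0<\varepsilon<1/(a+b-z),
$$
which parametrizes the positive matrices with $p_A/p_B=a/b$. The first identity therefore holds on this whole set, and the second holds for all $0<\varepsilon<1/\max\{a,b\}$.

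So, whenever $p_A/p_B$ is rational, $M$ is affine in $p_{AB}$ and vanishes at $p_{AB}=p_Ap_B$. By continuity, this holds on the entire region. The slope $\sigma$ is the derivative $\partial M/\partial p_{AB}$ at the interior point $(p_Ap_B,p_A,p_B)$, so it is analytic. ∎

In the terminology of [3, Appendix D.1], the exact constant baseline implies the $\infty$-th order one for analytic measures. Some regularity in the class proportions is needed for this. For instance, $\mathrm{CC}+\mathbb 1\{p_A=\frac12\}\,\mathrm{CC}^3$ has a constant baseline, since CC is symmetrically distributed when $p_A=\frac12$.

The second part of the proof works for any number of classes.

**Theorem 2.** *Let $m\ge2$, and let $\mathcal U$ be a nonempty open set of positive probability vectors. Let $M$ be scale-invariant. Suppose that, on the normalized matrices with both margins in $\mathcal U$, it is affine for fixed margins and is the restriction of a continuously differentiable function. Then $M$ cannot be a distance with a constant baseline on the labelings with class proportions in $\mathcal U$.*

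*Proof.* Suppose it is, and put $D=c_{\max}-M$. We may assume that $\mathcal U$ is a ball. Let $E_{ij}$ denote the matrix units and $e_i$ the unit vectors.

For $i\ne j$, let $w_{ij}(p)$ be the derivative of $D$ at $\mathrm{diag}(p)$ in the direction $E_{ij}-E_{ii}$. It is continuous in $p$. Since $D$ vanishes on diagonal matrices, the direction $E_{ij}-E_{jj}$ gives the same derivative. Symmetry then yields $w_{ij}=w_{ji}$. If both margins of $P$ equal $p$, then $P-\mathrm{diag}(p)=\sum_{i\ne j}P_{ij}(E_{ij}-E_{ii})$. As $D$ is affine for fixed margins,
$$
D(P)=\sum_{i\ne j}w_{ij}(p)\,P_{ij}. \tag{2}
$$
We claim that every $w_{ij}$ is constant.

Consider a closed polygon in $\mathcal U$ with rational vertices and edges $x_h(e_{j_h}-e_{i_h})$, where $x_h>0$. Let it be so short that $\sum_hx_h$ is less than every coordinate of each of its points. Choose a rational point $q$ on the polygon, and a labeling with proportions $q$ on a suitably divisible number $n$ of elements. Walk around the polygon by relabeling one element at a time, never using an element twice.

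A step from class $i$ to class $j$, made at proportions $p$, has length $(w_{ij}(p)+o(1))/n$, uniformly along the polygon. The final labeling again has proportions $q$, so (2) gives its distance from the initial one. Applying the triangle inequality and letting $n\to\infty$, we obtain
$$
\sum_hx_h\,w_{i_hj_h}(q)\le\sum_hx_h\,\bar w_h, \tag{3}
$$
where $\bar w_h$ is the mean of $w_{i_hj_h}$ along the $h$-th edge.

First, take a segment in the direction $e_j-e_i$, traversed forth and back. By (3) and continuity, $w_{ij}$ nowhere exceeds its mean on the segment. Hence $w_{ij}$ is constant in this direction. For $m=2$, this proves the claim.

For $m\ge3$, take a parallelogram with sides $x(e_j-e_i)$ and $y(e_{j'}-e_{i'})$, where $\{i',j'\}\ne\{i,j\}$. On the two sides of the first kind, $w_{ij}$ takes constant values $\alpha,\alpha'$. On the other two, $w_{i'j'}$ takes constant values $\beta,\beta'$. For a suitable corner $q$, inequality (3) reads
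$$
2x\max\{\alpha,\alpha'\}+2y\max\{\beta,\beta'\}\le x(\alpha+\alpha')+y(\beta+\beta').
$$
Hence $\alpha=\alpha'$. By continuity, $w_{ij}$ is constant in every direction $e_{j'}-e_{i'}$, which proves the claim.

Now let both labelings have proportions $p$. By (2), the expected distance is $Q(p)=\sum_{i\ne j}w_{ij}p_ip_j$. By assumption, this polynomial equals the same positive constant at all rational points of $\mathcal U$. It then does so on the whole simplex, which contradicts $Q(e_0)=0$. ∎

*Proof of Theorem 1.* By Statement 1, the measure is affine for fixed margins, is continuously differentiable up to the boundary, and has the same baseline for all non-unary class sizes. Apply Theorem 2 with $\mathcal U=\{(1-p,p):p\in I\}$. ∎

We now drop all regularity assumptions and ask what can be achieved. The remaining results are proved in Appendices B and C.

**Relaxing the constant baseline.** For strongly monotone measures, the impossibility has an exact quantitative form.

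**Theorem 3.** *For $n\ge4$, every strongly monotone binary distance satisfies*
$$
\mathrm{bias}_n(M)>\frac1{n^2+n+1}.
$$
*For each $n\ge4$, this bound is best possible, even among measures that also have maximal and minimal agreement, symmetry and class-symmetry.*

A single measure is nearly optimal for all $n$ at once.

**Statement 2.** *ED is a strongly monotone, class-symmetric distance with maximal and minimal agreement. Its expectation in Definition 2 equals $3$ unless $a_1=b_1\in\{1,n-1\}$. For $n\ge3$,*
$$
\mathrm{bias}_n(\mathrm{ED})=\frac1{n^2},\qquad\text{whereas}\qquad \mathrm{bias}_n(\mathrm{CD})\ge\frac{1-2/\pi}{n}-O(n^{-2}).
$$

**Discarding small classes.** The next theorem contains the impossibility theorem of [3] and shows exactly how far it extends.

**Theorem 4.** *Fix $m\ge2$, $k\ge0$ and $n\ge\max\{3,mk\}$. Consider the labelings of $n$ elements in which each of the $m$ classes has at least $k$ elements. A monotone distance with a constant baseline exists on these labelings if and only if either $k\ge2$, or $k=1$ and $m\ge3$.*

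Thus, with three or more classes, all of them present, the three properties are compatible.

**Allowing non-linear transformations.** It is asked in [3] whether a continuous transformation turns $\mathrm{GM}_r$, and SBA in particular, into a distance.

**Statement 3.** *A continuous, strictly monotone $\varphi:[-1,1]\to\mathbb R$ that makes $\varphi(\mathrm{GM}_r)$ a metric on non-unary labelings for all $n$ exists if and only if $r\ge0$. For $r\ge0$, one can take $\varphi=\arccos$.*

For SBA, the answer is therefore negative.

## 5 Conclusion and future work

For analytic binary measures, distance and constant baseline are incompatible regardless of monotonicity and class sizes. For arbitrary monotone measures, the conflict is confined to very small classes. Under strong monotonicity, it costs a relative bias of about $1/n^2$ in the binary case.

If a binary metric with small worst-case bias is needed, ED improves on CD by a factor of order at least $n$. The price is that ED is not scale-invariant and jumps at the perfect prediction. By Theorem 1, no analytic distance shares its exact baseline on large classes.

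Some questions remain. We do not know whether Theorem 2 holds for non-affine analytic measures when $m\ge3$. Our multiclass construction is only shown to be monotone, and a strongly monotone one would be of interest. It is also open whether a scale-invariant, strongly monotone distance can have bias $O(n^{-2})$.

## A Related work

The closest work is [3], which builds on the analysis of clustering indices in [2]. We take from it the list of properties and the measures $\mathrm{GM}_r$, SBA and CD. Inequality (5) below is the core of its impossibility proof. The negative half of Theorem 4 is that proof, and our lower bound in Theorem 3 applies the same inequality across two dataset sizes. The proofs of Theorems 1 and 2 use different arguments.

Gower and Legendre [4] examine which individual similarity coefficients give metrics. They also discuss the classical device of adding a constant to all nonzero dissimilarities, which is the starting point of ED. The arccosine of a correlation is treated in [7, 2]. That particular chance-corrected clustering indices violate the triangle inequality is shown in [8, 2].

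Indices that are linear for fixed margins are central to the theory of correction for chance [1], which was recently extended to general null models [5]. There, linearity is an assumption, whereas in Statement 1 it is the conclusion.

Lemma 1 uses a known weighted form of the Caro–Wei bound on the independence number; see, e.g., [6]. We include its standard probabilistic proof.

## B Checking the properties

### B.1 The sum of error rates

For non-unary class sizes, $\mathbb E\,c_{ij}=a_ib_j/n$ gives $\mathbb E\,R=2$. The triangle inequality for $R$ fails by at most one.

**Lemma 1.** *All non-unary binary labelings satisfy $R(A,C)\le R(A,B)+R(B,C)+1$.*

*Proof.* Let $X_1,X_2,X_3$ be the labels of a uniformly random element under $A$, the complement of $B$, and $C$. Complementing one labeling replaces $R$ by $4-R$. So we must show that $\sum_{i<j}R(X_i,X_j)\le9$.

For $i\in\{1,2,3\}$ and $z\in\{0,1\}$, let $\pi_{(i,z)}$ be the probability that $X_i=z$ and both other labels equal $1-z$. Then
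$$
\sum_{i<j}R(X_i,X_j)=\sum_{i,z}\sum_{j\ne i}\mathbb P(X_j\ne z\mid X_i=z)\le6+\sum_{i,z}\frac{\pi_{(i,z)}}{\mathbb P(X_i=z)} .
$$
Join $(i,z)$ to $(j,1-z)$ whenever $j\ne i$. This gives a cycle on six vertices. For $v=(i,z)$ with closed neighborhood $N[v]$, we have $\mathbb P(X_i=z)\ge\sum_{v'\in N[v]}\pi_{v'}$.

Give each vertex with $\pi_v>0$ an independent exponential variable of rate $\pi_v$. Its variable is the smallest in $N[v]$ with probability $\pi_v/\sum_{v'\in N[v]}\pi_{v'}$. The vertices for which this happens are pairwise non-adjacent, so there are at most three of them. Taking expectations shows that the last sum in the display is at most $3$. ∎

### B.2 Error-Rate Distance

For Theorem 3, we need a slightly more general construction. Call a sequence $(\nu_n)_{n\ge3}$ *admissible* if
$$
\nu_3=3,\qquad|\nu_n-n|<\tfrac12,\qquad\frac{n-1}{\nu_n}+\frac1{\nu_{n+1}}<1\quad\text{for all }n\ge3. \tag{4}
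$$
Let $d$ be given by Definition 1 with $\delta_n=\frac3{\nu_n}-\frac2{n-1}$. The sequence $\nu_n=n$ is admissible and gives ED.

**Lemma 2.** *For every admissible sequence, $d$ is a strongly monotone, class-symmetric distance with maximal and minimal agreement. Its expectation in Definition 2 equals $3$ unless $a_1=b_1\in\{1,n-1\}$. In that case, for $n\ge3$, it equals $3(1-\frac1n)(1+\frac1{\nu_n})<3$.*

*Proof.* On families I, II and III, the values of $d$ are $u_n$, $u_n/2$ and $v_n$, respectively, where
$$
u_n=3+\frac2{n-1}+\delta_n=3+\frac3{\nu_n},\qquad
v_n=3+\frac2{n-1}+\frac{1-\delta_n}{n-2}=3+\frac{3(1-1/\nu_n)}{n-2}.
$$
From (4), we get the following facts.

- We have $\delta_3=0$. For $n\ge4$, we have $n-1<\nu_n<\frac32(n-1)$, so $0\le\delta_n<\frac13$.
- The sequence $u_n$ strictly decreases from $u_3=4$.
- The sequence $v_n$ strictly decreases from $v_3=5$, since $v_{n+1}<3+\frac3{n-1}<v_n$.
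- The last condition in (4) says that $u_n<v_{n+1}$.

Only family III has a negative correction, so $d\ge\min\{3,1+R\}$ for distinct non-unary labelings.

**Agreement and symmetry.** Both symmetries and maximal agreement are immediate. We have $R\le4$, with equality exactly when the diagonal is zero. The corrected values are below $5$, except for $v_3=5$, which belongs to a matrix with zero diagonal. The values for unary labelings also equal $5$ exactly when the diagonal is zero. This gives minimal agreement.

**Baseline.** For unary $A$, the claim holds by definition. Otherwise, $\mathbb E[1+R]=3$, and it remains to account for $\gamma$ and for the event $B=A$.

If $a_1\ne b_1$, corrections occur only for $(a_1,b_1)=(1,2)$, up to the symmetries. There, families II and III have probabilities $\frac2n$ and $\frac{n-2}n$, so $\mathbb E\,\gamma=0$.

If $2\le a_1=b_1\le n-2$, the labeling $B=A$ has $d=0$ instead of $1+R=1$. This loss is compensated by the $a_0a_1$ swaps, each of which has $\gamma=1/(a_0a_1)$.

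If $a_1=b_1\in\{1,n-1\}$, the expectation is $(1-\frac1n)u_n$. This is below $3$ because $\nu_n>n-1$.

**Distance.** We prove $d(A,C)\le d(A,B)+d(B,C)$ for distinct $A,B,C$. If $B$ is unary, or both $A$ and $C$ are, the right side is at least $6$. If exactly one of $A,C$ is unary, the left side is $3$ and the right side is at least $3$. So let all three be non-unary.

*Case 1: $(A,C)$ is a swap.* Then $a_0,a_1\ge2$. Any $B\ne A$ has $x\ge1$ or $y\ge1$, and hence $d(A,B)\ge1+\frac1{a_0+1}+\frac1{a_1+1}$. The same bound holds for $d(B,C)$. Since $d(A,C)=1+\frac2{a_0}+\frac2{a_1}+\frac1{a_0a_1}$, it is enough to note that
$$
\frac2{a_0(a_0+1)}+\frac2{a_1(a_1+1)}+\frac1{a_0a_1}\le\frac13+\frac13+\frac14<1 .
$$

*Case 2: $(A,C)$ is in family I or II.* It suffices to show that a labeling $A$ with one positive has $d(A,B)\ge u_n/2$ for every non-unary $B\ne A$. If $A\not\subset B$, then $d\ge3$. If $A\subset B$ and $|B|=2$, then $d=u_n/2$. If $A\subset B$ and $|B|\ge3$, then $d\ge\frac53+\frac2{n-1}>u_n/2$.

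*Case 3: all other pairs.* Here $d(A,C)\le1+R(A,C)$. If neither $(A,B)$ nor $(B,C)$ is in family III, apply Lemma 1. If both are, the right side exceeds $6$.

Otherwise, by the symmetries, we may assume that only $(A,B)$ is in family III, with $A$ and $B$ disjoint sets of sizes $1$ and $2$ in some order. The uniform distributions on their complements have total variation distance $\frac2{n-1}$. Hence the error rates $\mathbb P(C=1\mid A=0)$ and $\mathbb P(C=1\mid B=0)$ differ by at most $\frac2{n-1}$. Each of the other three error rates changes by at most $1$ when $A$ is replaced by $B$. Thus,
$$
d(A,C)\le1+R(B,C)+3+\tfrac2{n-1}\le d(B,C)+v_n=d(B,C)+d(A,B).
$$

**Strong monotonicity.** It suffices to consider a non-exempt step that increases $s$ or $t$ by one, or decreases $x$ or $y$ by one. (Once a labeling has become unary, further decreases cannot raise $d$.) We show that $d$ strictly decreases. This is clear if the step ends in a diagonal matrix.

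If the step makes a labeling unary, it starts, up to symmetry, from $(0,x,y,t)$ with $x,y,t\ge1$. There $d>3$, while after the step $d=3$.

In every other step, $R$ strictly decreases, as its formula shows. So we only need to examine steps in which $\gamma$ increases. Such a step ends in a swap, ends in family I or II, or starts in family III. Steps within one family are fine, since the swap correction and the sequences $u_n,v_n$ all decrease. Up to symmetry, the remaining steps are the following, with $s,t\ge1$.

| Step | Why $d$ decreases |
|---|---|
| $(0,1,1,t)\to(1,1,1,t)$ | $R$ falls by $1$; $\gamma$ rises by at most $\frac14$ |
| $(s,1,2,t)\to(s,1,1,t)$ | see below |
| $(0,1,1,0)\to(0,1,1,1)$ | $5>4$ |
| $(0,1,2,t)\to(0,1,1,t)$ | $v_{t+3}>u_{t+2}$ |
| $(1,1,1,t)$ or $(1,0,2,t)\to(1,0,1,t)$ | $R$ falls by at least $\frac16$; $\gamma$ rises by less than $\frac16$ |
| $(0,1,2,t)\to(1,1,2,t)$ | $R$ falls by $\frac56$; $\gamma$ rises by less than $\frac13$ |

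In the second row, $R$ falls by
$$
\frac{s}{(s+1)(s+2)}+\frac{t}{(t+1)(t+2)}\ge\frac13\left(\frac1{s+1}+\frac1{t+1}\right)\ge\frac{4}{3(s+1)(t+1)},
$$
which exceeds the rise in $\gamma$. ∎

### B.3 A multiclass distance

Let $m\ge3$, and consider the labelings in which every class is nonempty. Write $A_i$ for the binary labeling of class $i$ against the rest. Call $(A,B)$ a *swap* if $B$ arises from $A$ by exchanging the labels of two elements from different classes. For a given $A$, there are $S=\sum_{i<j}a_ia_j$ swaps. Put $d(A,A)=0$ and, for $A\ne B$,
$$
d(A,B)=\sum_{i=0}^{m-1}\big(1+R(A_i,B_i)\big)+\frac mS\,\mathbb 1\{(A,B)\text{ is a swap}\}.
$$
This is a symmetric and class-symmetric function of the confusion matrix.

**Lemma 3.** *On these labelings, $d$ is a monotone distance with constant baseline $3m$.*

*Proof.* Since all $a_i\ge1$, we have $\sum_ia_i^2\le(n-m+1)^2+m-1$. Hence $2S=n^2-\sum_ia_i^2\ge(m-1)(2n-m)$, and
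$$
\frac mS\le\frac{3}{2n-m}\le1 .
$$

**Baseline.** The sum over $i$ has expectation $3m$. If the class sizes of $A$ and $B$ differ, $d$ equals this sum. If they agree, the labeling $B=A$ loses $m$, and each of the $S$ swaps gains $m/S$.

**Distance.** For distinct $A,B,C$, sum Lemma 1 over the classes. If $(A,C)$ is a swap, then $A_i=C_i$ for some $i$, because $m\ge3$. This class contributes $1$ to $d(A,C)$ and at least $2$ to $d(A,B)+d(B,C)$, which covers the extra term $m/S\le1$.

**Monotonicity.** By symmetry, we may fix $A$ and correct the prediction for one element from $j$ to its true class $i$. No error rate increases. The false negative rate of class $i$ falls by $1/a_i$, and the false positive rate of class $j$ falls by $1/(n-a_j)$. So the sum over the classes falls by at least
$$
\frac1{a_i}+\frac1{n-a_j}\ge\frac4{n+a_i-a_j}\ge\frac4{2n-m}>\frac mS .
$$
Hence $d$ strictly decreases. ∎

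## C Theoretical analysis

We begin with the computation from [3]. Let $d$ be any binary distance and $n\ge3$. Put $u_n=d(0,1,1,n-2)$ and $v_n=d(0,1,2,n-3)$. The triangle inequality for $\{1\}$, $\{1,2\}$, $\{2\}$ gives $u_n\le2d(1,0,1,n-2)$. Therefore,
$$
n\mu_n(1,1)=(n-1)u_n,\qquad n\mu_n(1,2)=2d(1,0,1,n-2)+(n-2)v_n\ge u_n+(n-2)v_n. \tag{5}
$$

### C.1 Optimal bias

**Proof of Theorem 3.** Removing a false positive shows that $v_{n+1}>u_n$. By (5),
$$
(n+1)\,\mu_{n+1}(1,2)>u_{n+1}+(n-1)u_n=\frac{n+1}{n}\,\mu_{n+1}(1,1)+n\,\mu_n(1,1).
$$
So the extrema in Definition 3 satisfy $n(n+1)\sup\mu>(n^2+n+1)\inf\mu$, which is the lower bound.

For sharpness, fix $n\ge4$ and a small $\eta>0$. Put
$$
\nu_n=\frac{n^3-1}{n^2+1}+\eta,\qquad\nu_{n+1}=\frac{n^2+n+1}{n},\qquad\nu_N=N\ \text{ for all other }N.
$$
The first two conditions in (4) hold. The third holds at index $n-1$ because $\nu_n>n-1$, and at index $n+1$ because $\nu_{n+1}>n+1$. At index $n$, it is an equality for $\eta=0$, so it holds for $\eta>0$. The other indices are unaffected, so Lemma 2 applies.

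At $\eta=0$, the factor $(1-\frac1N)(1+\frac1{\nu_N})$ equals $\frac{n(n+1)}{n^2+n+1}$ for both $N=n$ and $N=n+1$. For $N\ge n+2$, it equals $1-N^{-2}$, which is larger. The supremum of the expectations is $3$. Hence the bias tends to $1/(n^2+n+1)$ as $\eta\to0$. ∎

**Proof of Statement 2.** The claims about ED follow from Lemma 2 with $\nu_n=n$. For CD, the symmetric distribution of CC gives $\mu_N(N/2,b)=\frac12$ for even $N$, while
$$
\mu_n(1,1)=\left(1-\frac1n\right)\left(\frac12+\frac1\pi\arcsin\frac1{n-1}\right)=\frac12\left(1-\frac{1-2/\pi}n\right)+O(n^{-2}).
$$
The ratio of these two values gives the bound. ∎

### C.2 Small classes

**Proof of Theorem 4.** Let $k=0$, or $k=1$ and $m=2$. Then all labelings used in (5) are allowed, with any further classes left empty. Monotonicity gives $v_n>u_n$, so (5) yields $\mu_n(1,2)>\mu_n(1,1)$. Hence the baseline is not constant.

In the remaining cases, a suitable measure is given by Lemma 2 if $m=2$ and $k\ge2$, and by Lemma 3 if $m\ge3$ and $k\ge1$. ∎

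### C.3 Transformations of Generalized Means

**Proof of Statement 3.** The covariance $p_{AB}-p_Ap_B$ is a positive semidefinite kernel on non-unary labelings. So is $(V_AV_B)^{-1/2}$, and so is
$$
(V_A^r+V_B^r)^{-1/r}=\frac1{\Gamma(1/r)}\int_0^\infty\tau^{1/r-1}e^{-\tau V_A^r}e^{-\tau V_B^r}\,d\tau
$$
for $r>0$. By the Schur product theorem, $\mathrm{GM}_r$ is positive semidefinite for all $r\ge0$. It equals $1$ for $A=B$, and $\mathrm{GM}_r\le\max\{\mathrm{CC},0\}<1$ for $A\ne B$. Thus, distinct labelings correspond to distinct unit vectors, and $\arccos\mathrm{GM}_r$ is the angle between them, which is a metric.

Now let $r<0$, and suppose that $\varphi(\mathrm{GM}_r)$ is a metric, so that $\varphi(1)=0$. For even $n$, let $C$ contain half of the elements, let $A$ be a single element outside $C$, and let $B=A\cup C$. As $n\to\infty$, the power means of $(V_A,V_B)$ and of $(V_A,V_C)$ are both asymptotic to $2^{-1/r}/n$. With $\theta=2^{1/r-1}>0$, this gives
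$$
\mathrm{GM}_r(A,B)\to\theta,\qquad\mathrm{GM}_r(A,C)\to-\theta,\qquad\mathrm{GM}_r(B,C)\to1 .
$$
The triangle inequality and continuity imply $|\varphi(\theta)-\varphi(-\theta)|\le\varphi(1)=0$. Hence $\varphi$ is not strictly monotone. ∎
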